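# Dimension-Free Pufferfish Privacy: Optimal Privatization Mechanisms and Private Learning from a Single Release

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the error that Pufferfish Privacy (PP) and Rényi Pufferfish Privacy (RPP) force on a $d$-dimensional query. Wasserstein mechanisms pay for every dimension, and the recent sliced variant of RPP avoids this cost by weakening the guarantee. We prove that, under the original definitions, $d$ can always be replaced by the *rank* $r$ of the scenario: the dimension of the linear span of its conditional data laws.

For Wasserstein sensitivity $\Delta$, we obtain $(\alpha,\varepsilon)$-RPP with squared error $O(r\alpha\Delta^2/\varepsilon)$, and $\varepsilon$-PP with error $O(r\Delta/\varepsilon)$ in any norm. With $M$ protected pairs of laws, we obtain $\varepsilon$-PP with squared error $O(M\Delta^2/\varepsilon^2)$. These bounds hold on every input, assume nothing about the shape of the priors, and are optimal up to constants.

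The main tool is a simulation theorem: on any family of rank $r$, some accurate mechanism has exactly the same output laws as some differentially private one. For iterative learning, one private copy of the dataset supports any number of gradient steps, with gradient error independent of that number and of the model size. We also give a resampling algorithm that attains the optimal RPP rate for a single prior without solving any transport problem.

## 1 Introduction

Differential Privacy (DP) [10] hides one record from an adversary who may know all the others. Pufferfish Privacy (PP) [16] lets the curator choose the secrets and the priors that link them to the data. Rényi Pufferfish Privacy (RPP) [21] measures the same requirement by Rényi divergence.

The general-purpose mechanisms for this family are the Wasserstein mechanisms [24, 21]. They add independent noise, scaled to the largest $\infty$-Wasserstein distance $\Delta$ between the laws of the query under two protected secrets. On a query in $\mathbb R^d$, Gaussian noise has squared error proportional to $d$. In iterative learning the error also grows with the number of steps.

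Zhang and Vorobeychik [25] identify dimension and composition as the two obstacles to using PP. To avoid high-dimensional optimal transport, they define Sliced RPP, which constrains only one-dimensional projections of the release. Slicing can also reduce the noise variance by a factor $d$, but at a price. For two point masses and the uniform slice profile, their Gaussian mechanism with average sliced budget $\varepsilon$ has true Rényi loss $d\varepsilon$.

We ask whether dimension-free error is possible against an adversary who sees the entire release. Many scenarios, including the finite instantiated families of [25], involve few laws on a very large space. If those laws are translates of one another, noise along the translation vectors suffices [7]. In general, the transport directions vary from point to point, and the transports of different pairs do not commute. We show that dimension-free error is nevertheless always possible.

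**Contributions.** Let $r$ be the rank of the scenario. It is at most the number of priors times the number of secrets. Let $M$ be the number of protected pairs of laws.

(i) We prove a simulation theorem (Sec. 3). We first build a mechanism for one arbitrary nonlinear slice of the output. A separation argument then gives a single mechanism whose full output is private.

(ii) We derive the following bounds and prove that each is optimal (Sec. 4). Additive noise cannot attain them, even when $r=M=2$.

| Guarantee | Expected error | Wasserstein mechanism | This paper |
|---|---|---|---|
| $(\alpha,\varepsilon)$-RPP | squared $\ell_2$ | $d\alpha\Delta^2/(2\varepsilon)$ | $4r\alpha\Delta^2/\varepsilon$ |
| $\varepsilon$-PP | any norm | $d\Delta/\varepsilon$ | $2r\Delta/\varepsilon$ |
| $\varepsilon$-PP | squared $\ell_2$ | $d(d+1)\Delta^2/\varepsilon^2$ | $2M\Delta^2/\varepsilon^2$ |

(iii) We remove the cost of composition by releasing one synthetic dataset (Sec. 5). We also give an explicit algorithm whose number of sampling steps does not depend on the dimension.

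The mechanisms in (ii) use the conditional laws themselves, and they are efficiently computable when the query has an explicitly listed finite range. The algorithm in (iii) needs only a generative model and a posterior sampler. It gives RPP for one prior and $(0,\delta)$-PP for several.

### 1.1 Related Work

**Pufferfish Mechanisms.** Refinements of the Wasserstein mechanism [8, 9, 21] improve the scale of additive noise. The closest result to ours is the directional mechanism of Chen and Ohrimenko [7], which is dimension-free when the protected laws are translates. Finite families of laws arise naturally in distribution and attribute privacy [15, 26]. Optimal mechanisms on finite alphabets are known to solve convex programs [5]; our results bound the values of such programs. If there is one prior and the curator observes the secret, transport to a common law hides it, as in fair data repair [12]. Our curator observes neither the secret nor the true prior.

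**Slicing and Composition.** Linear slices control the full Wasserstein distance only with an exponent that deteriorates with $d$ [20]. Our slices are nonlinear, and the mechanism is first chosen as a function of the slice. Bai et al. [2] show that PP mechanisms which compose linearly under independent runs must satisfy DP-type inequalities. Our mechanisms are run once, and later computation is post-processing.

**Techniques.** We use the exponential mechanism [18] and its utility bound for convex costs [14, 3]. Gaussian-type privacy of regularized exponential mechanisms appears in [11], and our quadratic cost resembles Lasry–Lions regularization [17]. Sec. 5.3 uses Ball's Markov type inequality [1] and a time-reversed martingale, a device also used in [19].

## 2 Preliminaries: Rényi Pufferfish Privacy

A *scenario* $(\mathcal S,\mathcal Q,\Theta)$ consists of secrets $\mathcal S$, a symmetric set $\mathcal Q$ of ordered secret pairs, and priors $\Theta$. Let $\mu_s^\theta$ be the law of the dataset $X\in\mathcal X$ given secret $s$ under prior $\theta$. An *instance* is a triple $(\theta,s,s')$ with $(s,s')\in\mathcal Q$ and both secrets possible under $\theta$. Let $M$ be the number of instances.

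We write $D_\alpha(p\|q)=\frac1{\alpha-1}\log\int p^\alpha q^{1-\alpha}$, and $D_\infty$ for its limit. The Euclidean norm is $|\cdot|$, and $\mathbf e_j$ are the coordinate vectors.

**Definition 2.1 (RPP and PP [21, 16]).** A mechanism is $(\alpha,\varepsilon)$-RPP if, for every instance, its output laws $p,q$ under $\mu^\theta_s,\mu^\theta_{s'}$ satisfy $D_\alpha(p\|q)\le\varepsilon$. The case $\alpha=\infty$ is $\varepsilon$-PP. It is $(\varepsilon,\delta)$-PP if $p(A)\le e^\varepsilon q(A)+\delta$ for all instances and events $A$.

**Definition 2.2 (Rank).** The rank $r$ of a scenario is the dimension of the linear span of the laws $\mu_s^\theta$.

Thus $r\le|\Theta||\mathcal S|$. Infinite scenarios can also have small rank. For example, suppose the data come from a known model with $r$ latent states, the secrets are statements about the state, and $\Theta$ contains every prior on the states. The rank is then at most $r$. In contrast, the scenario that encodes DP has rank equal to the number of datasets.

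**Wasserstein Mechanisms.** The distance $W_\infty(\mu,\nu)$ is the least $t$ such that some coupling of $\mu,\nu$ is supported on pairs at distance at most $t$. For a query $f$ and instance $i$, let $\Delta_i$ be the $W_\infty$ distance between the two laws of $f(X)$. The *sensitivity* is $\Delta=\sup_i\Delta_i$.

Gaussian noise of variance $\alpha\Delta^2/(2\varepsilon)$ per coordinate gives $(\alpha,\varepsilon)$-RPP [21]. Noise with density proportional to $e^{-\varepsilon\|z\|/\Delta}$ [13] gives $\varepsilon$-PP, as in [24].

A *kernel* $K$ on a countable set has probability vectors $K(x,\cdot)$ as rows. We write $\mu K(y)=\sum_x\mu(x)K(x,y)$ and $K\lambda(x)=\sum_yK(x,y)\lambda(y)$. The following fact is standard [15, 21].

**Lemma 2.3.** If $D_\alpha(P(x,\cdot)\|P(x',\cdot))\le\varepsilon$ on the support of a coupling of $\mu$ and $\nu$, then $D_\alpha(\mu P\|\nu P)\le\varepsilon$.

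For finite $\alpha$, this is Jensen's inequality for the convex function $(a,b)\mapsto a^\alpha b^{1-\alpha}$. For $\alpha=\infty$, average the pointwise inequality.

**Threat model.** A trusted curator knows the scenario and sees only $X$. The adversary knows the scenario and the mechanism, sees the whole release, and has unlimited computing power. All side information must be represented in $\Theta$.

## 3 From Slices to Full Privacy

In this section, we prove the simulation theorem. Fix a finite metric space $(\mathcal Y,\rho)$ and an integer $r\ge1$. A *slice* is an arbitrary map $\lambda:\mathcal Y\to\mathbb R^r$.

**Definition 3.1 (Accurate and private kernels).** We consider kernels on $\mathcal Y$ in two settings. Each condition is required for all $x,x'\in\mathcal Y$.

(a) In the *metric setting* with parameter $L>0$, $K$ is accurate and $P$ is private if, respectively,
$$\sum_yK(x,y)\rho(x,y)\le\frac{2r}{L},\qquad D_\infty\big(P(x,\cdot)\|P(x',\cdot)\big)\le L\rho(x,x').$$

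(b) In the *Euclidean setting*, $\mathcal Y\subset\mathbb R^d$, the parameter is $\sigma>0$, and the conditions are
$$\sum_yK(x,y)|x-y|^2\le8r\sigma^2,\qquad D_\alpha\big(P(x,\cdot)\|P(x',\cdot)\big)\le\frac{\alpha|x-x'|^2}{2\sigma^2}\quad\text{for all }1<\alpha<\infty.$$

Privacy in (a) is metric DP [6], and privacy in (b) is the guarantee of Gaussian noise. In high dimension, one kernel generally cannot be both accurate and private. However, two such kernels can agree on any given slice.

**Lemma 3.2 (One slice).** In either setting, for every slice $\lambda$ there are an accurate $K$ and a private $P$ with $K\lambda=P\lambda$.

The proof privately samples a point $G$ from the convex hull of $\lambda(\mathcal Y)$. This is an $r$-dimensional problem, whatever the dimension of $\mathcal Y$. Both kernels then produce an output whose slice has mean $\mathbb EG$. The private kernel uses only $G$. The accurate kernel also uses the input, which lets it stay close to the input.

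**Theorem 3.3 (Simulation).** Let $V$ be a linear space of signed measures on $\mathcal Y$ with $\dim V\le r$. In either setting, there are an accurate $K$ and a private $P$ such that
$$\mu K=\mu P\qquad\text{for every }\mu\in V.$$

The curator runs $K$. Whenever the input law lies in $V$, the adversary's view is exactly what it would be under $P$. The kernel $P$ is never run, so its error is irrelevant.

## 4 Dimension-Free Wasserstein Mechanisms

In this section, we state the error bounds, prove their optimality, and discuss computation.

### 4.1 Error Bounds

We state the bounds for a query $f:\mathcal X\to\mathbb R^d$ with finite range. The mechanisms depend on $x$ only through $f(x)$, and their outputs lie in that range. For an arbitrary measurable query, the same privacy guarantees hold with each error bound multiplied by $1+\eta$, for any $\eta>0$ (App. D).

**Theorem 4.1 (Rank replaces dimension).** Fix a scenario of rank $r$ and $\varepsilon>0$.

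(i) If $f$ has Euclidean sensitivity $\Delta$ and $1<\alpha<\infty$, there is an $(\alpha,\varepsilon)$-RPP mechanism with
$$\mathbb E|\mathcal M(x)-f(x)|^2\le\frac{4r\alpha\Delta^2}{\varepsilon}\qquad\text{for every }x.$$

(ii) If $f$ has sensitivity $\Delta$ in a norm $\|\cdot\|$, there is an $\varepsilon$-PP mechanism with
$$\mathbb E\|\mathcal M(x)-f(x)\|\le\frac{2r\Delta}{\varepsilon}\qquad\text{for every }x.$$
The same holds for queries into any finite metric space.

With finitely many instances, the square-root growth of the error in (i) is attainable even under pure privacy.

**Theorem 4.2 (Pure privacy).** Fix a scenario with $M$ instances, and a query with Euclidean sensitivities $\Delta_1,\dots,\Delta_M$. For every $\varepsilon>0$, there is an $\varepsilon$-PP mechanism with
$$\mathbb E|\mathcal M(x)-f(x)|^2\le\frac2{\varepsilon^2}\sum_{i=1}^M\Delta_i^2\qquad\text{for every }x.$$

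The right side is the total variance of $M$ scalar Laplace variables with scales $\Delta_i/\varepsilon$. This is what one would pay by adding one such variable per instance if each were a translation. Theorem 4.2 achieves the same bound for arbitrary laws.

### 4.2 Optimality

**Theorem 4.3 (Lower bounds).** There is a universal $c>0$ such that the following hold. Let $\Delta>0$, $0<\varepsilon\le1$, $1<\alpha\le\infty$, and $\kappa=\min\{\alpha/\varepsilon,1/\varepsilon^2\}$. In each scenario below, the query is the identity and has Euclidean sensitivity at most $\Delta$.

(i) For every $m\ge1$, there is a scenario in $\mathbb R^m$ with one prior, $m+1$ secrets and $M=2m$ in which every $(\alpha,\varepsilon)$-RPP mechanism has mean squared error at least $cm\kappa\Delta^2$ under every secret. For $(0,\delta)$-PP with $0<\delta\le3/4$, the same statement holds with $\kappa=\delta^{-2}$.

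(ii) For $r\ge3$ and $\varepsilon\le1/5$, there is a scenario of rank $r$ in $\mathbb R^{r-1}$ in which every $\varepsilon$-PP mechanism has expected Euclidean error at least $r\Delta/(40\varepsilon)$ under one of the laws.

(iii) For every $d$, there is a scenario in $\mathbb R^d$ with $r=M=2$ in which every $(\alpha,\varepsilon)$-RPP mechanism $X+N$, with $N$ independent of $X$, has $\mathbb E|N|^2\ge cd\kappa\Delta^2$.

Together with the Wasserstein mechanisms, these results determine the optimal worst-case error.

- Under RPP with $\alpha\varepsilon\le1$ and rank at most $r$, where $r\ge2$, the squared error is $\Theta(\min\{d,r\}\,\alpha\Delta^2/\varepsilon)$.
- Under PP with $\varepsilon\le1/5$, $d\ge2$ and $r\ge3$, the Euclidean error is $\Theta(\min\{d,r\}\,\Delta/\varepsilon)$.
- With $M\ge2$ instances, $\varepsilon\le1$ and unrestricted $d$, the squared error is $\Theta(M\kappa\Delta^2)$ for every $\alpha\in(1,\infty]$.

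The last upper bound follows from Theorem 4.2, because $\varepsilon_0$-PP implies $(\alpha,\min\{\varepsilon_0,\alpha\varepsilon_0^2/2\})$-RPP [4, Prop. 3.3]. Part (iii) shows that no recalibration of additive noise, isotropic or otherwise, removes the dimension.

### 4.3 Computational Properties

Suppose the range $\mathcal Y$ has $N$ points, and instance $i$ has query laws $\mu_i,\nu_i$. An optimal $\varepsilon$-PP kernel on $\mathcal Y$ solves the linear program
$$\min_{K,t}\ t\qquad\text{subject to}\qquad\mu_iK(y)\le e^\varepsilon\nu_iK(y),\qquad\sum_yK(x,y)|x-y|^2\le t.$$
It has $N^2+1$ variables, and Theorem 4.2 bounds its value. The dimension enters only through the $O(dN^2)$ cost of computing distances, and $\Delta$ need not be computed. For RPP, the program is convex.

The mechanisms also tolerate errors in the laws. Take $K,P$ from the metric setting of Theorem 3.3 with $L=\varepsilon/\Delta$, where $\Delta$ bounds the true sensitivity. If each true query law $\mu$ is within $\ell_1$ distance $\eta$ of $V$, then $|\mu K(A)-\mu P(A)|\le\eta$ for every $A$. By Lemma 2.3, $K$ is $(\varepsilon,(1+e^\varepsilon)\eta)$-PP. This covers estimated laws and families of approximately low rank.

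## 5 Private Learning from a Single Release

In this section, we privatize the dataset once and compute everything from the released copy $\tilde X$. In Secs. 5.1 and 5.2, the dataset space $\mathcal X$ is finite.

### 5.1 Learning with Gradient Clipping

Let datasets consist of $n$ records, and let $d_H$ be the Hamming distance. Let $\Delta_H$ be the sensitivity of the identity query in this metric. It is the dataset-level version of the discrepancy cap in [25].

**Corollary 5.1.** Every scenario of rank $r$ admits an $\varepsilon$-PP release $\tilde X\in\mathcal X$ with $\mathbb E\,d_H(\tilde X,x)\le2r\Delta_H/\varepsilon$ for every input $x$. For every model, the average $\bar g(\cdot\,;\xi)$ of per-record gradients clipped at norm $C$ then satisfies
$$\mathbb E\sup_\xi|\bar g(\tilde X;\xi)-\bar g(x;\xi)|\le\frac{4Cr\Delta_H}{\varepsilon n}.$$

The first claim is Theorem 4.1(ii). The second follows because changing one record changes $\bar g$ by at most $2C/n$.

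Any amount of adaptive training on $\tilde X$ is post-processing, and the supremum covers every parameter $\xi$ that training visits. For comparison, consider $T$ full-batch steps with $d$ parameters. The clipping-based accountant of [25] adds to each gradient a noise vector of root-mean-square norm $(2C\Delta_H/n)\sqrt{dT\alpha/(2\varepsilon)}$.

### 5.2 All Queries at Once

For queries chosen independently of the release, the sharper Euclidean bounds also hold simultaneously. Fix a coupling of the two dataset laws of each instance. Let $\Delta_f$ be the largest value of $|f(x)-f(x')|$ on the supports of these couplings.

**Theorem 5.2.** For every distribution $\pi$ on $\mathcal X$, there is one $\varepsilon$-PP release $\tilde X\in\mathcal X$ such that, for every $d$ and every $f:\mathcal X\to\mathbb R^d$,
$$\mathbb E_{X\sim\pi}|f(\tilde X)-f(X)|^2\le2M\Delta_f^2/\varepsilon^2,$$
provided $M$ is finite. For finite rank, there is likewise one $(\alpha,\varepsilon)$-RPP release with the bound $4r\alpha\Delta_f^2/\varepsilon$.

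Thus, on average over $\pi$, every query meets the bound that Sec. 4 gives for a single query of sensitivity $\Delta_f$. The privacy budget is not divided among them.

### 5.3 The Resampling Mechanism

We now give an algorithm that does not enumerate datasets. Let $\Theta$ and $\mathcal S$ be finite, put $J=|\mathcal S|$, and let all spaces be standard Borel.

We use a *shared-latent representation*, as in [25]: $g_\theta(U,s)$ has law $\mu_s^\theta$ when $U\sim\zeta_\theta$. One always exists, since $U$ may list one dataset per secret. Define a *reference model* in which $\theta$ is uniform, $U\sim\zeta_\theta$, $S$ is uniform and independent of both, and $X=g_\theta(U,S)$. Let $\pi$ be its law of $X$. The uniform weights are a design choice and need not match the adversary's beliefs.

**Algorithm 1 (Resampling mechanism).** The input is a dataset $X_0$ and an integer $t\ge1$.

1. Draw $\tau$ uniformly from $\{1,\dots,t\}$.
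2. For $v=1,\dots,\tau$:
   - draw $(\theta_v,U_v)$ from the reference posterior given $X=X_{v-1}$;
   - draw a fresh uniform secret $S_v$;
   - set $X_v=g_{\theta_v}(U_v,S_v)$.
3. Release $\tilde X=X_\tau$.

One step generally does not suffice, because the inferred latent variable retains information about the true secret.

For a query $f$, let $\bar\Delta_f^2=\mathbb E|f(g_\theta(U,S))-f(g_\theta(U,S'))|^2$ in the reference model, where $S'$ is an independent uniform secret.

**Theorem 5.3.** Algorithm 1 has the following properties, with all secret pairs protected.

(i) If $X_0\sim\pi$, then for every $d$ and every square-integrable $f:\mathcal X\to\mathbb R^d$,
$$\mathbb E|f(\tilde X)-f(X_0)|^2\le\tfrac{t+1}2\bar\Delta_f^2.$$

(ii) It is $(0,\delta)$-PP whenever $t\ge J|\Theta|/(2\delta^2)$.

(iii) If $|\Theta|=1$ and $\alpha\ge2$, it is $(\alpha,\varepsilon)$-RPP whenever $t\ge J\alpha(2+3/\varepsilon)$.

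The choice of $t$ involves no sensitivity. Privacy holds for every representation, and a poor coupling affects only accuracy. For $\alpha\varepsilon\le1$, part (iii) gives squared error $O(J\alpha\bar\Delta_f^2/\varepsilon)$. This is optimal, because the scenario of Theorem 4.3(i) has a representation with $\bar\Delta_f^2\le2\Delta^2$. When records are generated independently from their own latent variables, one step takes $O(nJ|\Theta|)$ record-level likelihood evaluations and draws.

## 6 Conclusion

The optimal error of Pufferfish privatization is governed by the smaller of the query dimension and the rank of the scenario. For scenarios of small rank, neither the model size nor the number of training steps needs to enter the error, and the privacy definition need not be weakened. It remains open whether the RPP bound for several priors, or the pure bounds, can be attained efficiently with only the sampling access used by Algorithm 1.

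## References

[1] K. Ball. Markov chains, Riesz transforms and Lipschitz maps. *GAFA*, 1992.

[2] J. Bai, G. He, X. Gu, D. Kifer, K. Maeng. Composition for Pufferfish privacy. arXiv:2602.02718, 2026.

[3] R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. *FOCS*, 2014.

[4] M. Bun, T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. arXiv:1605.02065, 2016.

[5] F. du Pin Calmon, N. Fawaz. Privacy against statistical inference. *Allerton*, 2012.

[6] K. Chatzikokolakis, M. Andrés, N. Bordenabe, C. Palamidessi. Broadening the scope of differential privacy using metrics. *PETS*, 2013.

[7] M. Chen, O. Ohrimenko. Protecting global properties of datasets with distribution privacy mechanisms. *AISTATS*, 2023.

[8] N. Ding. Kantorovich mechanism for Pufferfish privacy. *AISTATS*, 2022.

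[9] N. Ding, W. Yang, Z. Zhang. α-Wasserstein mechanism for Rényi Pufferfish privacy. arXiv:2605.05723, 2026.

[10] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

[11] S. Gopi, Y. T. Lee, D. Liu. Private convex optimization via exponential mechanism. *COLT*, 2022.

[12] P. Gordaliza, E. del Barrio, F. Gamboa, J.-M. Loubes. Obtaining fairness using optimal transport theory. *ICML*, 2019.

[13] M. Hardt, K. Talwar. On the geometry of differential privacy. *STOC*, 2010.

[14] A. Kalai, S. Vempala. Simulated annealing for convex optimization. *Math. Oper. Res.*, 2006.

[15] Y. Kawamoto, T. Murakami. Local obfuscation mechanisms for hiding probability distributions. *ESORICS*, 2019.

[16] D. Kifer, A. Machanavajjhala. Pufferfish: A framework for mathematical privacy definitions. *ACM TODS*, 2014.

[17] J.-M. Lasry, P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.*, 1986.

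[18] F. McSherry, K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

[19] A. Naor, Y. Peres, O. Schramm, S. Sheffield. Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. *Duke Math. J.*, 2006.

[20] J. Niles-Weed, J. Shkrob. Nearly sharp comparison results for sliced and max-sliced Wasserstein distances. arXiv:2608.13374, 2026.

[21] C. Pierquin, A. Bellet, M. Tommasi, M. Boussard. Rényi Pufferfish privacy: General additive noise mechanisms and privacy amplification by iteration via shift reduction lemmas. *ICML*, 2024.

[22] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 1973.

[23] M. Sion. On general minimax theorems. *Pacific J. Math.*, 1958.

[24] S. Song, Y. Wang, K. Chaudhuri. Pufferfish privacy mechanisms for correlated data. *SIGMOD*, 2017.

[25] T. Zhang, Y. Vorobeychik. Sliced Rényi Pufferfish privacy: Tractable privatization mechanism and private learning with gradient clipping. arXiv:2512.01115, 2025.

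[26] W. Zhang, O. Ohrimenko, R. Cummings. Attribute privacy: Framework and mechanisms. *FAccT*, 2022.

## Outline of Appendix

Appendices A–D prove the simulation theorem and the upper bounds. Appendix E proves the lower bounds. Appendices F and G prove the theorems of Sec. 5. We use two classical results.

- **Prékopa [22].** If $F(x,g)$ is jointly log-concave, then $x\mapsto\int F(x,g)\,dg$ is log-concave.
- **Sion [23].** If $A,B$ are nonempty convex sets in finite-dimensional spaces, $A$ is compact, and $F$ is bilinear, then $\min_A\sup_BF=\sup_B\min_AF$.

## A Proof of Lemma 3.2

Let $\Gamma$ be the convex hull of $\lambda(\mathcal Y)$, and let $m\le r$ be its dimension. If $m=0$, take $K$ to be the identity and $P$ to have equal rows. Otherwise, integrals over $\Gamma$ use Lebesgue measure on its affine hull.

For a probability vector $k$ on $\mathcal Y$, write $k\lambda=\sum_yk(y)\lambda(y)$. In the metric setting, put $\beta=L/2$ and $C(x,k)=\sum_yk(y)\rho(x,y)$. In the Euclidean setting, put $\beta=1/(8\sigma^2)$ and $\bar k=\sum_yk(y)y$, and define, for every $x\in\mathbb R^d$,
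$$C(x,k)=\sum_yk(y)|y-x|^2+|\bar k-x|^2=\sum_yk(y)|y|^2+|\bar k-2x|^2-2|x|^2.\tag{1}$$
In both settings, for $g\in\Gamma$, let
$$c(x,g)=\min_{k:\,k\lambda=g}C(x,k),\qquad Z(x)=\int_\Gamma e^{-\beta c(x,g)}dg,\qquad p_x(g)=\frac{e^{-\beta c(x,g)}}{Z(x)}.$$
The function $c(x,\cdot)$ is convex, nonnegative and bounded. For $x\in\mathcal Y$, it vanishes at $g_0=\lambda(x)$.

**Step 1 (The accurate kernel).** Fix $x\in\mathcal Y$. For $0<u\le1$, convexity gives $c(x,g_0+u(g-g_0))\le u\,c(x,g)$. Restricting the integral to $g_0+u(\Gamma-g_0)\subset\Gamma$ yields
$$Z(x)\ge u^m\int_\Gamma e^{-u\beta c(x,g)}dg.$$
Equality holds at $u=1$, so the derivative of the right side there is nonnegative. This says that $\int c(x,g)p_x(g)\,dg\le m/\beta$.

Let $b(x)=\int g\,p_x(g)\,dg$, and let $K(x,\cdot)$ attain the minimum defining $c(x,b(x))$. Then $K\lambda(x)=b(x)$. Jensen's inequality gives $C(x,K(x,\cdot))\le r/\beta$, which equals $2r/L$ or $8r\sigma^2$. Hence $K$ is accurate.

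**Step 2 (Privacy in the metric setting).** The triangle inequality gives $|c(x,g)-c(x',g)|\le\rho(x,x')$. Applying this to the numerator and to $Z$ gives $p_x\le e^{2\beta\rho(x,x')}p_{x'}=e^{L\rho(x,x')}p_{x'}$.

**Step 3 (Privacy in the Euclidean setting).** By (1), $C(x,k)-2|x|^2$ is affine in $x$. Its minimum over $k$ is concave, so $-\beta c(x,g)+2\beta|x|^2$ is convex in $x$.

Also by (1), $C(x,k)+2|x|^2$ is jointly convex in $(x,k)$. Therefore $c(x,g)+2|x|^2$ is jointly convex in $(x,g)$. By Prékopa's theorem, $-\log Z(x)+2\beta|x|^2$ is convex. Adding the two functions shows that
$$x\mapsto\log p_x(g)+4\beta|x|^2\quad\text{is convex on }\mathbb R^d\text{ for every }g.$$

Put $z=\alpha x-(\alpha-1)x'$, so that $x=\frac1\alpha z+\frac{\alpha-1}\alpha x'$. We have $|z|^2+(\alpha-1)|x'|^2-\alpha|x|^2=\alpha(\alpha-1)|x-x'|^2$. Convexity therefore gives
$$p_x(g)^\alpha p_{x'}(g)^{1-\alpha}\le p_z(g)\,e^{4\beta\alpha(\alpha-1)|x-x'|^2}.$$
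Integrating over $g$ gives $D_\alpha(p_x\|p_{x'})\le4\beta\alpha|x-x'|^2=\alpha|x-x'|^2/(2\sigma^2)$.

**Step 4 (The private kernel).** Triangulate $\Gamma$ with vertices in $\lambda(\mathcal Y)$, and choose a preimage of each vertex. Barycentric coordinates define a measurable family of probability vectors $k_g$ with $k_g\lambda=g$. This family does not depend on $x$.

Set $P(x,\cdot)=\int k_g\,p_x(g)\,dg$. By data processing and Step 2 or Step 3, $P$ is private. Finally, $P\lambda(x)=b(x)=K\lambda(x)$. ∎

## B Proofs of Theorems 3.3 and 4.1

**Theorem 3.3.** Let $\mu_1,\dots,\mu_r$ span $V$. The accurate kernels form a nonempty compact convex set. So do the private kernels: their constraints are linear in the metric setting, and $(a,b)\mapsto a^\alpha b^{1-\alpha}$ is convex and lower semicontinuous in the Euclidean setting. Hence
$$\mathcal C=\Big\{\big(\mu_jK(y)-\mu_jP(y)\big)_{j\le r,\ y\in\mathcal Y}:\ K\text{ accurate},\ P\text{ private}\Big\}$$
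is compact and convex.

If $0\notin\mathcal C$, strict separation gives numbers $\lambda_j(y)$ such that
$$\sum_{j=1}^r\sum_x\mu_j(x)\big(K\lambda_j(x)-P\lambda_j(x)\big)>0$$
for all accurate $K$ and private $P$. But $\lambda=(\lambda_1,\dots,\lambda_r)$ is a slice, and Lemma 3.2 gives a pair for which every term vanishes. So $0\in\mathcal C$, which proves the theorem. ∎

**Theorem 4.1.** If $\Delta=0$, release $f(X)$. Otherwise, let $\mathcal Y$ be the range of $f$, and let $V$ be the span of the query laws. Pushforward is linear, so $\dim V\le r$.

Apply Theorem 3.3 with $\sigma^2=\alpha\Delta^2/(2\varepsilon)$ for (i), or with $L=\varepsilon/\Delta$ for (ii). Release a sample from $K(f(x),\cdot)$. Accuracy of $K$ gives the stated error. For the query laws $\mu,\nu$ of any instance, Lemma 2.3 gives $D_\alpha(\mu K\|\nu K)=D_\alpha(\mu P\|\nu P)\le\varepsilon$, with $\alpha=\infty$ in (ii). ∎

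## C Proof of Theorem 4.2

Discard instances with $\Delta_i=0$, since they impose no constraint. Let $\mathcal Y$ be the range of $f$. Let $\gamma_i$ be a measure on $\mathcal Y^2$ with marginals $\mu_i,\nu_i$, supported on $|x-x'|\le\Delta_i$. The proof does not use that $\gamma_i$ has mass one.

Put $a_i=2\Delta_i^2/\varepsilon^2$. Let $\mathcal K$ be the compact convex set of kernels with $\sum_yK(x,y)|x-y|^2\le\sum_ia_i$ for all $x$.

**Step 1 (A kernel for one slice).** Fix positive functions $\lambda_1,\dots,\lambda_M$ on $\mathcal Y$. With $C$ as in (1), let $K(x,\cdot)$ maximize the penalized Nash welfare
$$\sum_ia_i\log(k\lambda_i)-C(x,k)$$
over probability vectors $k$. For the maximizer $k=K(x,\cdot)$ and every probability vector $k'$, first-order optimality gives
$$\sum_ia_i\Big(\frac{k'\lambda_i}{k\lambda_i}-1\Big)\le\sum_y\big(k'(y)-k(y)\big)|y|^2+2\langle\bar k-2x,\ \bar k'-\bar k\rangle.\tag{2}$$

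Take $k'$ to be the point mass at $x$. The left side is at least $-\sum_ia_i$. The right side equals $-\sum_yk(y)|y-x|^2-2|\bar k-x|^2$. Hence $K\in\mathcal K$.

**Step 2 (Stability).** Let $k=K(x,\cdot)$ and $k'=K(x',\cdot)$. Put $u_i=\log(k'\lambda_i/k\lambda_i)$ and $w=\bar k'-\bar k$. Add (2) to the same inequality with the roles of $x$ and $x'$ exchanged:
$$\sum_ia_i(e^{u_i}+e^{-u_i}-2)\le4\langle x'-x,w\rangle-2|w|^2\le2|x-x'|^2.$$
Since $e^u+e^{-u}-2\ge u^2$, we obtain $|u_i|\le\varepsilon|x-x'|/\Delta_i$. In particular, $K\lambda_i(x)\le e^\varepsilon K\lambda_i(x')$ on the support of $\gamma_i$.

**Step 3 (All slices).** Define the bilinear function
$$F(K,\lambda)=\sum_{i,y}\big(\mu_iK(y)-e^\varepsilon\nu_iK(y)\big)\lambda_i(y).$$
Integrating Step 2 against each $\gamma_i$ shows that $\min_{K\in\mathcal K}F(K,\lambda)\le0$ for every positive $\lambda$. By Sion's theorem, a single $K\in\mathcal K$ satisfies $F(K,\lambda)\le0$ for all positive $\lambda$.

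Let $\lambda$ tend to the indicator of one pair $(i,y)$. This gives $\mu_iK(y)\le e^\varepsilon\nu_iK(y)$ for all $i$ and $y$, which is $\varepsilon$-PP. ∎

## D Queries with Infinite Range

Assume $\Delta>0$. Round $f$ to a lattice $\mathcal Y\subset\mathbb R^d$, moving each value by at most $h$. This does not increase the rank. It increases each $\Delta_i$ by at most $2h$, and it adds at most $h$ to the mean or root-mean-square error. Since $h$ is arbitrary, it suffices to prove the bounds on $\mathcal Y$.

Let finite sets $\mathcal Y_n$ increase to $\mathcal Y$. For Theorem 4.1, apply Theorem 3.3 to the restrictions of the query laws to $\mathcal Y_n$. A diagonal subsequence of the resulting kernels converges entrywise to matrices $K$ and $P$.

Balls in $\mathcal Y$ are finite, so the error bounds make each sequence of rows $K_n(x,\cdot)$ tight. Thus $K$ is a kernel. Fatou's lemma and lower semicontinuity preserve the accuracy and privacy inequalities. Dominated convergence gives $\mu K(y)=\mu P(y)$ for every query law $\mu$ and every $y$. In particular, the rows of $P$ over the support of $\mu$ have mass one, and Lemma 2.3 applies as before.

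For Theorem 4.2, apply App. C to the couplings restricted to $\mathcal Y_n^2$, and take the same limit. The restricted marginals increase to $\mu_i,\nu_i$, so each inequality $\mu_iK(y)\le e^\varepsilon\nu_iK(y)$ holds in the limit. ∎

## E Proof of Theorem 4.3

**Reduction to total variation.** Put $\delta=\min\{3/4,\,2/\sqrt\kappa\}$. We first show that $D_\alpha(p\|q)\le\varepsilon$ implies $\mathrm{TV}(p,q)\le\delta$.

Pinsker's inequality gives $\mathrm{TV}\le\sqrt{\varepsilon/2}<3/4$. This suffices if $\alpha\le2$ or $\varepsilon\ge1/2$. Otherwise let $b=\min\{\alpha,1/\varepsilon\}\ge2$, so that $\kappa=b/\varepsilon$, and let $\ell=dp/dq$. Taylor's formula gives $\ell^b-1-b(\ell-1)\ge\frac{b(b-1)}2(\ell-1)_+^2$. Since $D_b(p\|q)\le\varepsilon$,
$$\tfrac{b(b-1)}2\,\mathbb E_q(\ell-1)_+^2\le e^{(b-1)\varepsilon}-1\le2(b-1)\varepsilon.$$
Hence $\mathrm{TV}=\mathbb E_q(\ell-1)_+\le2/\sqrt\kappa$.

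For (i) and (iii), it therefore suffices to treat $(0,\delta)$-PP with $\delta\le3/4$, with $\delta^{-2}$ in place of $\kappa$. Write $\chi(u)=\max\{-1,\min\{1,u\}\}$ and $w=\Delta/(16\delta)$.

**Part (i).** Let $\mu_0$ have $m$ independent centered Laplace coordinates of scale $w$. Let $\mu_j$ be its translate by $\Delta\mathbf e_j$, and protect the pairs $(0,j)$ and $(j,0)$. The ratio $\ell_j=d\mu_j/d\mu_0$ lies in $[e^{-16\delta},e^{16\delta}]$. Hence $\ell_j\ge e^{-12}$ and $|\ell_j-1|\le16e^{12}\delta$.

For a standard Laplace variable $\xi$, the function $H(u)=\mathbb E[1-\chi(\xi+u)]$ is log-concave by Prékopa's theorem. It has $H(0)=1$ and $H'(0)=-(1-e^{-1})<-1/2$. So $H(u)\le e^{-u/2}$ for $u\ge0$.

Let $\phi(z)=\chi((z-\Delta/2)/w)$. By symmetry of $\xi$,
$$\mathbb E_0[(\ell_j(X)-1)\phi(X_j)]=2\,\mathbb E\chi(\xi+8\delta)\ge2(1-e^{-4\delta})\ge\tfrac52\delta.$$
The last step uses concavity on $[0,3/4]$. For the output $Y$, privacy gives $\mathbb E_0[(\ell_j(X)-1)\phi(Y_j)]\le2\delta$. Since $\phi$ is $1/w$-Lipschitz, subtraction gives
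$$\tfrac12\delta\le16e^{12}\delta\,\mathbb E_0|Y_j-X_j|/w.$$
Thus $\mathbb E_0|Y_j-X_j|\ge e^{-12}w/32$. Squaring and summing over $j$ proves the bound under $\mu_0$. Since $\ell_j\ge e^{-12}$, it also holds under each $\mu_j$ with a smaller constant.

**Part (ii).** Let $d=r-1$, and let $\pi$ be uniform on the unit sphere of $\mathbb R^d$. Put $b=2(e^\varepsilon-1)\le2.25\,\varepsilon\le0.45$. For each $v$ with $|v|=b$, take a prior whose two conditional laws are $\pi$ and $\mu_v=(1+\langle v,x\rangle)\pi$. This scenario has rank $r$.

The spherical Laplacian of $\langle v,x\rangle$ is $-(d-1)\langle v,x\rangle$. Hence the densities $1+u\langle v,x\rangle$, for $0\le u\le1$, solve the continuity equation with the smooth velocity field
$$\frac{v-\langle v,x\rangle x}{(d-1)(1+u\langle v,x\rangle)}.$$
Its flow carries $\pi$ to $\mu_v$ and moves each point by at most $b/((d-1)(1-b))\le15\varepsilon/r$. So the sensitivity is at most $\Delta_0=15\varepsilon/r$.

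Let $X\sim\pi$, let $Y$ be the output, and put $h(Y)=\mathbb E[X\mid Y]$. The likelihood ratio of the output under $\mu_v$ to that under $\pi$ is $1+\langle v,h(Y)\rangle$. It is at most $e^\varepsilon$ almost surely, simultaneously for a countable dense set of $v$. Thus $|h(Y)|\le1/2$.

Let $X'$ be a conditionally independent copy of $X$ given $Y$. Since $|X-X'|\le2$,
$$\mathbb E|X-Y|\ge\tfrac12\mathbb E|X-X'|\ge\tfrac14\mathbb E|X-X'|^2=\tfrac12\big(1-\mathbb E|h(Y)|^2\big)\ge\tfrac38=\frac{r\Delta_0}{40\varepsilon}.$$
Rescaling the sphere gives every $\Delta$.

**Part (iii).** Choose centers $z_1,\dots,z_d$ at mutual distance at least $R$. Let one law be uniform on the $z_j$, and the other uniform on the $z_j+\Delta\mathbf e_j$. Suppose that $\mathbb E|N|^2\le dw^2/10$. Then the average over $j$ of $\Pr(|N_j|>w)$ is at most $1/10$.

Let $\phi(z)=\chi\big((z-\Delta/2)/(w+\Delta/2)\big)$. The increment $\phi(N_j+\Delta)-\phi(N_j)$ is always nonnegative. When $|N_j|\le w$, it equals $16\delta/(1+8\delta)\ge16\delta/7$.

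Test the output $y$ with $\phi((y-z_j)_j)$, where $z_j$ is the center nearest to $y$. This is the correct center when $|N|<R/2-\Delta$. Privacy therefore implies
$$2\delta\ge\tfrac9{10}\cdot\tfrac{16}7\delta-4\Pr(|N|\ge R/2-\Delta)\ge\tfrac{72}{35}\delta-\frac{4dw^2}{10(R/2-\Delta)^2}.$$
This is false once $R$ is large in terms of $d,\Delta,\delta$. Hence $\mathbb E|N|^2>dw^2/10$. ∎

## F Proof of Theorem 5.2

Let $\mathcal K$ be the compact convex set of $\varepsilon$-PP kernels on $\mathcal X$. Let $\mathcal B$ be the set of matrices $B_f(x,y)=|f(x)-f(y)|^2$, over queries of all dimensions with $\Delta_f\le1$. This set is convex, because the query $(\sqrt u\,f,\sqrt{1-u}\,f')$ realizes $uB_f+(1-u)B_{f'}$. Put
$$F(K,B)=\sum_{x,y}\pi(x)K(x,y)B(x,y).$$

Fix $f$ with $\Delta_f\le1$. The query $x\mapsto(f(x),\eta\mathbf e_x)$ is injective, and its squared sensitivity is at most $1+2\eta^2$. Theorem 4.2 gives a kernel on its range, and hence a kernel in $\mathcal K$. Letting $\eta\to0$ shows that $\min_{\mathcal K}F(K,B_f)\le2M/\varepsilon^2$.

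By Sion's theorem, one $K$ meets this bound for all $B\in\mathcal B$. Scaling $f$ proves the claim. The RPP statement follows in the same way from Theorem 4.1(i), since the RPP kernels also form a compact convex set. ∎

## G Proof of Theorem 5.3

Let $R$ be the kernel of one step, so the mechanism is $K=\frac1t\sum_{v=1}^tR^v$. Write $W=(\theta,U)$. If $X_0\sim\pi$, then $X_0$ and $X_1$ are independent and identically distributed given $W_1$. Hence $R$ preserves $\pi$, is self-adjoint on $L^2(\pi)$ with spectrum in $[0,1]$, and satisfies
$$\langle h,(I-R)h\rangle=\mathbb E\,\mathrm{Var}(h(X)\mid W).\tag{3}$$

**Part (i).** On $[0,1]$ we have $1-z^v\le v(1-z)$. The spectral theorem, applied to each coordinate of $f$, gives
$$\mathbb E|f(X_v)-f(X_0)|^2=2\langle f,(I-R^v)f\rangle\le2v\langle f,(I-R)f\rangle=v\bar\Delta_f^2.$$
Average over $v\in\{1,\dots,t\}$.

**Part (ii).** The squared difference of any two of $J$ equally weighted numbers is at most $2J$ times their variance. Each prior has reference weight $1/|\Theta|$. Thus Cauchy–Schwarz and (3) give
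$$\Big(\int h\,d\mu_s^\theta-\int h\,d\mu_{s'}^\theta\Big)^2\le2J|\Theta|\,\langle h,(I-R)h\rangle.$$
Take $h=K(\mathbf 1_A-\frac12)$. Since $(1-z)\big(\frac1t\sum_{v=1}^tz^v\big)^2\le1/t$ on $[0,1]$, the right side is at most $J|\Theta|/(2t)\le\delta^2$. The left side is $(\mu_s^\theta K(A)-\mu_{s'}^\theta K(A))^2$.

**Part (iii).** Drop $\theta$ from the notation, and put $m=t/J$. Run all $t$ steps from $X_0\sim\pi$.

**Step 1 (Likelihood ratios).** Let $w_s(x)$ be the reference posterior probability of secret $s$, so that $d\mu_s/d\pi=Jw_s$. Since $K$ is self-adjoint, the output law $\mu_sK$ has density $\ell_s=JKw_s$ with respect to $\pi$. Equivalently,
$$m\,\ell_s(X_0)=\mathbb E\Big[\sum_{v=1}^tw_s(X_v)\ \Big|\ X_0\Big].\tag{4}$$

**Step 2 (Time reversal).** Let $\mathcal G_v$ be generated by $X_v$ and the pairs $(W_u,S_u)$ with $v<u\le t$. The pair $(W_v,S_v)$ has the reference law, and later steps depend on it only through $X_v$. Therefore $\Pr(S_v=s\mid\mathcal G_v)=w_s(X_v)$.

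For $a\in\mathbb R$, define
$$F_v=\exp\big(a\mathbf 1\{S_v=s\}-(e^a-1)w_s(X_v)\big).$$
The inequality $1+z\le e^z$ gives $\mathbb E[F_v\mid\mathcal G_v]\le1$. The factors $F_{v+1},\dots,F_t$ are $\mathcal G_v$-measurable. Conditioning successively on $\mathcal G_1,\dots,\mathcal G_t$ gives $\mathbb E\prod_vF_v\le1$.

Now apply Jensen's inequality conditionally on $X_0$. The secrets $S_v$ are independent of $X_0$, so the conditional mean of $\sum_v\mathbf 1\{S_v=s\}$ is $m$. With (4), we obtain $\mathbb E_\pi\exp(am-(e^a-1)m\ell_s)\le1$. Setting $b=1-e^a$ gives
$$\mathbb E_\pi e^{bm\ell_s}\le(1-b)^{-m}\qquad\text{for every }b<1.\tag{5}$$

**Step 3 (Moments).** Let $0<q<m$. From $z^q\le e^{q(z-1)}$ and (5),
$$\log\mathbb E_\pi\ell_s^q\le-q-m\log(1-q/m)\le\frac{q^2}{2(m-q)}.$$

For negative moments, use $z^{-q}=\Gamma(q)^{-1}\int_0^\infty u^{q-1}e^{-uz}du$, where $\Gamma$ now denotes the gamma function. By (5) and the beta integral, $\mathbb E_\pi\ell_s^{-q}\le m^q\,\Gamma(m-q)/\Gamma(m)$. The standard bound $(\log\Gamma)'(z)\ge\log z-1/z$ then yields
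$$\log\mathbb E_\pi\ell_s^{-q}\le\int_0^q\Big(\log\frac m{m-u}+\frac1{m-u}\Big)du\le\int_0^q\frac{u+1}{m-q}\,du=\frac{q(q+2)}{2(m-q)}.$$

**Step 4 (Rényi divergence).** By assumption, $m-2\alpha\ge3\alpha/\varepsilon$. Cauchy–Schwarz and Step 3 give
$$(\alpha-1)D_\alpha(\mu_sK\|\mu_{s'}K)\le\tfrac12\log\mathbb E_\pi\ell_s^{2\alpha}+\tfrac12\log\mathbb E_\pi\ell_{s'}^{-2(\alpha-1)}\le\frac{\alpha^2+\alpha(\alpha-1)}{m-2\alpha}.$$
For $\alpha\ge2$ we have $(2\alpha-1)/(\alpha-1)\le3$. Hence $D_\alpha(\mu_sK\|\mu_{s'}K)\le3\alpha/(m-2\alpha)\le\varepsilon$. ∎
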